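# Approximate Spanning Trees and Matchings in High Dimensional Spaces: An Equivalence and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spanning tree of $n$ points in high dimensional Euclidean space whose total length is within $1+\epsilon$ of the minimum can be found in time $n^{2-\gamma(\epsilon)}$, up to factors polynomial in the dimension. In all known algorithms $\gamma(\epsilon)$ tends to 0 with $\epsilon$. Yet the length of the tree can be estimated in nearly linear time. We show that a positive $\gamma$ independent of $\epsilon$ is achievable for spanning trees if and only if it is achievable for minimum cost bipartite matching (optimal transport). Both statements are also equivalent to the corresponding statements for agglomerative clustering and for orthogonal vectors search, when these two problems are allowed a polynomially small fraction of exceptions. Consequently, if the Hitting Set Conjecture holds for randomized algorithms, then for every $\gamma>0$ there is a constant $\epsilon>0$ such that neither a $(1+\epsilon)$-approximate tree nor a $(1+\epsilon)$-approximate matching can be found in time $O(n^{2-\gamma})$, even in dimension $O(\log n)$.

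## 1 Introduction

Many clustering rules begin by building a sparse graph on the data, and in high dimension the obvious way to build it examines all pairs of points. Borodin, Ostrovsky and Rabani [9] showed that a $1+\epsilon$ approximation avoids this. Their algorithms run in time $\tilde O(d^2n^{2-\gamma})$ with $\gamma=\Omega(\epsilon^2)$. Alman, Chan and Williams [2] later obtained $\gamma=\tilde\Omega(\epsilon^{1/3})$. We ask whether the exponent must deteriorate as $\epsilon$ decreases.

The first problem in [9] is *agglomerative clustering*: find the connected components of a graph that contains all pairs at distance at most $\Delta$ and no pair at distance more than $(1+\epsilon)\Delta$. Here the answer is known. Bichromatic closest pair reduces to this problem, so by a theorem of Rubinstein [19] the exponent must tend to 2 unless the Strong Exponential Time Hypothesis (SETH) fails.

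Another problem in [9] is the approximate *minimum spanning tree* (MST). The authors point out that it can behave quite differently, since only the sum of the edge lengths is constrained. This difference blocks the known lower bounds, both Rubinstein's and those for exact computation (see [20]). Those bounds hide a single short edge, which an approximate tree is free to omit. Moreover, Czumaj and Sohler [14] estimate the length of the MST within $1+\epsilon$ using $\tilde O(n/\epsilon^{O(1)})$ distance computations. Thus no reduction that looks only at this length can prove hardness. To our knowledge, no superlinear conditional lower bound was known for any fixed $\epsilon$.

The situation is similar for *minimum cost bipartite matching*, whose cost is the earth mover's distance. This problem has seemed considerably harder than MST. The first subquadratic approximation scheme is due to Andoni and Zhang [3], and Beretta, Cohen-Addad, Jayaram and Waingarten [6] gave a reduction to bichromatic closest pair. Rohatgi [18] proved that finding the matching is hard under the Hitting Set Conjecture when $\epsilon=n^{-\Omega(1)}$. He also treated an asymmetric variant, and Bakshi et al. [5] treated nearest neighbor assignments. In both cases $\epsilon$ tends to 0 with $n$.

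We show that the tree and matching problems stand or fall together. If either has an approximation scheme with a subquadratic exponent independent of $\epsilon$, then so does the other. We also identify their common difficulty. It is that of agglomerative clustering when $n^{1-\gamma}$ clusters may be left unfinished, or equivalently that of finding orthogonal partners for all but $n^{1-\gamma}$ of the vectors that have one (Theorem 15). This gives a computational meaning to the distinction drawn in [9]. Nearly quadratic lower bounds for constant $\epsilon$ follow under the Hitting Set Conjecture (Theorem 16).

There are two main difficulties. First, an algorithm with constant $\epsilon$ may ignore a constant fraction of the short edges, while we must extract edges that form a polynomially small fraction. We surround the wanted edges by decoys that have exactly the same distribution. The decoys are found by brute force in the given worst case instance, and are then reused many times. Second, most of the cost of a matching may lie in a few long edges, so even a few exceptions could be fatal. We show that some nearly optimal matching has its long edges inside small random sets of points.

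Several ingredients come from earlier work. The use of the Hitting Set Conjecture against search problems is from [18, 5]. Hiding a query among solved ones appears in the work of Bogdanov and Trevisan [8]. Our matching algorithm uses Clarkson's method of sampling constraints [13], which Assadi [4] applied to approximate matching.

Our lower bounds concern finding the tree or the matching. We prove no lower bound for estimating the cost of a matching, and we do not know how to replace the Hitting Set Conjecture by SETH.

## 2 Preliminaries

We write $E^d$ for $d$ dimensional Euclidean space and count arithmetic operations. Inputs may contain repeated points. The parameters $\epsilon\le 1/2$ and $c$ are constants, and $n$ is sufficiently large. The $\tilde O$ notation hides powers of $\log n$ and any dependence on these constants.

Fix $0<\gamma\le 1/2$. We consider four problems.

- MST($\epsilon$). Given $n$ points in $E^d$, find a spanning tree of length at most $(1+\epsilon)\mathrm{OPT}$.
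- MATCH($\epsilon$). Given $n$ red and $n$ blue points in $E^d$, find a perfect red-blue matching of length at most $(1+\epsilon)\mathrm{OPT}$.
- CLUSTER($\epsilon$). Given $n$ points in $E^d$ and $\Delta>0$, find a spanning forest with edges of length at most $(1+\epsilon)\Delta$ that has at most $n^{1-\gamma}$ open trees. A tree is *open* if some point outside it is within distance $\Delta$ of some point in it.
- PARTNERS($c$). Given lists $A,B$ of $n$ vectors in $\{0,1\}^{d}$, $d=c\log n$, call $b\in B$ a *partner* of $a\in A$ if $\langle a,b\rangle=0$. Find partners for all but $n^{1-\gamma}$ of the vectors in $A$ that have one.

A problem has *saving* $\gamma$ if, for every value of its parameter, a randomized algorithm solves it with probability at least $2/3$ in time $\tilde O(d^{O(1)}n^{2-\gamma})$.

In each case $O(\log n)$ repetitions make the failure probability polynomially small. For the first two problems we keep the best solution. For the last two we check the edges or partners and combine them. By Markov's inequality it suffices to bound expected running times.

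The *Hitting Set Conjecture* [1], in its randomized form, states that there is no $\gamma>0$ such that for every $c$ one can decide in time $O(n^{2-\gamma})$ whether some $a\in A$ has no partner.

We quote two results.

**Lemma 1** (Rubinstein [19, Section 3]). For $2\le T\le D$ there is a Merlin-Arthur protocol, computable in time polynomial in $D$, for orthogonality of two vectors in $\{0,1\}^D$ held by Alice and Bob. Merlin sends Alice $O(D\log T/T)$ bits. Alice and Bob then share $O(\log D)$ random bits, and Bob sends Alice $O(T\log T)$ bits. If the vectors are orthogonal, some message of Merlin makes Alice accept with probability 1. Otherwise, for every message, she accepts with probability at most $1/2$.

**Lemma 2** ([11], with [7] for the potentials). Consider a feasible uncapacitated minimum cost flow problem with $m$ arcs and polynomially bounded integer demands and positive integer costs. With high probability, in time $m^{1+o(1)}$, one can find an optimal integral flow and optimal dual potentials $\phi$. The potentials are polynomially bounded integers, and $\phi(u)-\phi(v)$ is at most the cost of every arc $(u,v)$.

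The potentials in Lemma 2 come from shortest paths in the residual graph.

The next two lemmas are standard (compare [17, 15, 16]). Both use the hash function $x\mapsto\lfloor\langle g,x\rangle/(2\Delta)+s\rfloor$, where $g$ is a standard Gaussian vector and $s$ is uniform in $[0,1]$. It separates two points at distance $r$ with probability $\mathrm E\min(1,|Z|r/(2\Delta))$, where $Z$ is standard normal.

**Lemma 3.** Given $O(n)$ points and $\Delta$, in time $\tilde O(dn)$ we can compute a threshold $t$ and a string of $O(\log n)$ bits for each point, so that the following holds with high probability. The graph joining points whose strings have Hamming distance at most $t$ contains all pairs at distance at most $\Delta$, and no pair at distance more than $(1+\epsilon)\Delta$.

**Proof.** Each bit is a random Boolean function of an independent hash value. The probability that two points get different bits is a strictly increasing function of $r/\Delta$. Apply the Chernoff bound. ■

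**Scales.** For MST and MATCH, first project the input on a Gaussian vector and solve the problem on the line by sorting. With high probability every distance is multiplied by a factor between $n^{-4}$ and $n$. Hence, apart from the trivial case $\mathrm{OPT}=0$, we may rescale so that $n^2\le\mathrm{OPT}\le n^7$. Put $\Delta_j=(1+\epsilon)^j$ for $0\le j\le J$, where $J=O(\log n)$ is the least index with $\Delta_J\ge n^8$.

**Lemma 4.** In time $\tilde O(dn^{3/2})$ we can build a graph $H$ with $\tilde O(n^{3/2})$ edges, whose costs are positive, polynomially bounded integers no smaller than their lengths. With high probability, any two points at distance $r\le n^8$ are joined in $H$ by a path of cost at most $\alpha(r+1)$, where $\alpha=2^{13}$.

**Proof.** For each $\Delta=\Delta_j$ build $O(\sqrt n\log n)$ hash tables, each indexed by $\lceil\frac12\log_2 n\rceil$ hash values. Connect every bucket by a star, and give an edge of length $r$ the cost $\lfloor r\rfloor+1$. One hash value agrees with probability at least $1/2$ at distance at most $\Delta$, and with probability at most $2^{-10}$ at distance more than $2^{11}\Delta$. So with high probability every pair of the first kind shares some bucket, and no pair of the second kind does. Use the least $\Delta_j\ge r$. ■

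Call a bipartite graph *simple* if each vertex $u$ has an $O(\log n)$-bit string $h_u$ and an $O(\log n)$-bit integer $\phi_u$ with the following property. A left vertex $u$ is adjacent to a right vertex $v$ exactly when $h_u,h_v$ have Hamming distance at most a given $t$ and $\phi_u>\phi_v$.

**Lemma 5.** Suppose that PARTNERS has saving $\gamma$, and let $\beta=\gamma/10$. For a simple graph with at most $n$ vertices on each side, the following can be done with high probability.

1. In time $\tilde O(n^{2-\gamma/2})$, find neighbors for all but $n^{1-\gamma/2}$ of the left vertices that have one.
2. If the graph has $\tilde O(n^{1+\beta})$ edges, list all but $n^{1-2\beta}$ of them in expected time $\tilde O(n^{2-\beta})$.

**Proof.** For (1) we use a block encoding, as in Chen and Williams [12]. Cut the strings and the integers into blocks of $w$ bits. The *outcome* of a pair of corresponding blocks is their Hamming distance for the strings, and one of $<,=,>$ for the integers. Adjacency depends only on the sequence of outcomes. For a large constant $w$ there are at most $n^{\gamma/2}$ such sequences.

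For each sequence that implies adjacency, form vectors with coordinates $(i,\sigma)$, where $i$ is a block and $\sigma\in\{0,1\}^w$. A left vertex has a 1 at $(i,\sigma)$ if its $i$th block is $\sigma$. A right vertex has a 1 there if $\sigma$ and its own $i$th block do not give the prescribed outcome. Two such vectors are orthogonal exactly when all outcomes are as prescribed. Solve these instances of PARTNERS.

For (2), sample each right vertex with probability $\Theta(n^{-2\beta}\log n)$ and compare the sample with all left vertices. The expected number of left vertices with a sampled neighbor is $\tilde O(n^{1-\beta})$. List their edges by brute force. With high probability the other left vertices have degree at most $n^{2\beta}$.

Now apply (1) $O(n^{2\beta}\log n)$ times, each time keeping every right vertex with probability $n^{-2\beta}/2$. With high probability each remaining edge is, in some run, the only edge at its left endpoint. It is then listed unless that endpoint is an exception in that run. There are $\tilde O(n^{1-3\beta})$ exceptions in total, and the runs take time $\tilde O(n^{2-3\beta})$. ■

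## 3 Agglomerative Clustering and Spanning Trees

In this section we reduce CLUSTER to PARTNERS, and then MST to CLUSTER.

**Lemma 6.** If PARTNERS has saving $\gamma$, then CLUSTER has saving $\gamma/3$.

**Proof.** Let $G$ be the graph of Lemma 3. Start with the empty forest and perform $O(\log n)$ rounds. In each round, put every tree on the left or on the right at random, and apply Lemma 5(1) to the edges of $G$ between the two sides. For each left tree in which some point obtains a neighbor, add one such edge.

Let $Y$ count the trees that some edge of $G$ leaves. Each of them is on the left and has a neighbor on the right with probability at least $1/4$. Every added edge decreases $Y$ by at least one. So the expected value of $Y$ after the round is at most $3Y/4+O(n^{1-\gamma/2})$. At the end $\mathrm E[Y]=O(n^{1-\gamma/2})$. Every open tree is counted by $Y$, and Markov's inequality completes the proof. ■

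Now suppose that CLUSTER has saving $\gamma$. As in [9], we cluster at every scale. An exception at a large scale is expensive, so we first reduce the number of points in inverse proportion to the scale.

**The algorithm.** Compute an MST of $H$ and shortcut its Euler tour. This gives a path $\Pi$ through all points, of length $W\le 4\alpha\,\mathrm{OPT}$. For each $j$, cut $\Pi$ greedily into subpaths of length at most $\epsilon\Delta_j$, and let $R_j$ consist of their first points. Then $|R_j|\le 1+W/(\epsilon\Delta_j)$.

Solve CLUSTER on $R_j$ with radius $(1+2\epsilon)\Delta_j$. If $|R_j|\le\sqrt n$, do this by brute force, leaving no open tree. Let $E$ be the union of $\Pi$ and all the forests. Output an exact MST of $E$.

**Correctness.** Let $k(r)$ and $k_E(r)$ be the numbers of components formed by the edges of length at most $r$ in the complete graph and in $E$, respectively. Put $\lambda=(1+\epsilon)(1+2\epsilon)$.

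**Claim 7.** With high probability, $k_E(\lambda\Delta_j)\le k(\Delta_j)+2Wn^{-\gamma/2}/(\epsilon\Delta_j)$ for all $j$.

**Proof.** If two points are within distance $\Delta_j$, the first points of their subpaths are within distance $(1+2\epsilon)\Delta_j$. So $R_j$ has at most $k(\Delta_j)$ components at that radius. Each tree that is not open contains an entire component. Open trees occur only if $|R_j|>\sqrt n$, and then their number is at most
$$|R_j|^{1-\gamma}\le n^{-\gamma/2}\cdot 2W/(\epsilon\Delta_j).$$
Finally, every point is connected to $R_j$ by edges of $\Pi$ of length at most $\epsilon\Delta_j$. ■

We use the identity $\mathrm{OPT}=\int_0^\infty(k(r)-1)\,dr$ (compare [10]) and its analogue for $E$. Since $\Pi\subseteq E$, we have $k_E(r)=1$ for $r\ge\Delta_J$. The length of the output is therefore at most
$$\lambda n+\lambda\sum_{j<J}\epsilon\Delta_j\bigl(k_E(\lambda\Delta_j)-1\bigr)\le\lambda n+\lambda(1+\epsilon)\mathrm{OPT}+2\lambda JWn^{-\gamma/2}.$$
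Here we used $\epsilon\Delta_j=(1+\epsilon)(\Delta_j-\Delta_{j-1})$ and the monotonicity of $k$. The bound is $(1+O(\epsilon))\mathrm{OPT}$.

**Analysis.** We build $H$, solve $O(\log n)$ instances of CLUSTER, and compute spanning trees of two graphs with $\tilde O(n^{3/2})$ edges. Rescaling $\epsilon$ gives

**Theorem 8.** If CLUSTER has saving $\gamma$, then so does MST. ■

## 4 Minimum Cost Matching

Suppose that PARTNERS has saving $\gamma$, and put $\beta=\gamma/10$. We treat matching as a flow problem in which each red point supplies one unit and each blue point demands one.

All arc costs will be positive and at least the lengths. An optimal flow is then acyclic, and it yields a matching whose length is at most its cost. To find this matching, process the vertices in topological order and pass lists of sources along the arcs. With balanced trees, each arc takes one split and one concatenation.

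**Priorities.** An optimal flow in $H$ gives a matching $(r_1,b_1),\dots,(r_n,b_n)$ with lengths $\ell_i$ of total $W\le 2\alpha\,\mathrm{OPT}$. Give both $r_i$ and $b_i$ the *priority*
$$\rho_i=K\ell_i/\xi_i,\qquad K=4\epsilon^{-1}\ln n,$$
where the $\xi_i$ are independent and uniform in $(0,1)$. Let $S_j$ be the set of points of priority at least $\Delta_j/2$. Then $\mathrm E|S_j|\le 4KW/\Delta_j$. So with probability at least $0.99$,
$$\sum_j|S_j|\Delta_j=\tilde O(\mathrm{OPT}).\tag{1}$$

**Claim 9.** With high probability there is a perfect matching $M$ of length at most $(1+4\epsilon)\mathrm{OPT}$ in which no edge is longer than the priority of either endpoint.

**Proof.** Before drawing the priorities, fix an optimal matching $\{(r_i,b_{\sigma(i)})\}$. An *interval* is a set $I$ of consecutive indices on a cycle of $\sigma$. Write $\ell(I)=\sum_{i\in I}\ell_i$. For $x>0$ we have $\Pr[\rho_i<x]\le e^{-K\ell_i/x}$. So the probability that all $i\in I$ have $\rho_i<\ell(I)/\epsilon$ is at most $n^{-4}$ for nonempty $I$. There are at most $n^2$ nonempty intervals. Hence with high probability each contains an index with $\rho_i\ge\ell(I)/\epsilon$.

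Suppose that $r_i$ or $b_i$ is on an edge longer than $\rho_i$. Since $\ell_i\le\rho_i$, these two points are not matched to each other. We *remove* $i$ from its cycle, replacing its edges $(r_h,b_i),(r_i,b_k)$ by $(r_h,b_k),(r_i,b_i)$. Repeat this as long as possible, and let $M$ be the result.

At any time, an edge $e$ between indices that have not been removed skips an interval $I_e$ of removed indices. It replaces $|I_e|+1$ edges of the optimal matching. Let $o_e$ be their total length. By the triangle inequality, the length of $e$ is at most $o_e+\ell(I_e)$, and this quantity only grows when edges merge. Thus every $i\in I_e$ has $\rho_i<o_e+\ell(I_e)$.

It follows that $\ell(I_e)/\epsilon\le o_e+\ell(I_e)$, so $\ell(I_e)\le 2\epsilon o_e$. Every removed index lies in exactly one $I_e$. The length of $M$ is therefore at most $\sum_e(o_e+2\ell(I_e))\le(1+4\epsilon)\mathrm{OPT}$. ■

**The algorithm.** Let $G_j$ be the graph of Lemma 3 for $\Delta_j$. A *candidate* is a triple $(u,v,j)$, where $u$ is red, $v$ is blue, both are in $S_j$, and they are adjacent in $G_j$. We regard it as an arc of cost $c_j=\lceil(1+\epsilon)\Delta_j\rceil$. Potentials $\phi$ *violate* it if $\phi(u)-\phi(v)>c_j$.

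Initially $E$ contains the edges of $H$, in both directions. Perform $\lceil 6\alpha/\epsilon\rceil+1$ rounds of the following steps.

1. Sample each triple with probability $n^{-\beta}$, and let $Q$ be the set of sampled candidates.
2. Compute an optimal flow and potentials $\phi$ in $E\cup Q$.
3. For each $j$, list violated candidates of scale $j$ and add them to $E$. If $|S_j|\le n^{1-\beta}$ use brute force. Otherwise use Lemma 5(2).

Output the matching obtained from the cheapest of the flows.

**Correctness.** The violated candidates of scale $j$ form a simple graph, with integers $\phi(u)$ on the left and $\phi(v)+c_j$ on the right. We first check that it is sparse.

**Claim 10.** With high probability, in every round there are $O(n^{1+\beta}\log n)$ violated candidates, and step 3 misses at most $n^{-\beta}|S_j|$ of scale $j$.

**Proof.** If fixed potentials violate more than $Cn^{1+\beta}\log n$ candidates, then $Q$ avoids all of these with probability at most $e^{-Cn\log n}$. There are $n^{O(n)}$ possible potentials, and the ones computed in step 2 violate nothing in $Q$. This proves the first statement for large $C$. Lemma 5(2) then misses at most $n^{1-2\beta}$ candidates, and it is used only when $|S_j|>n^{1-\beta}$. ■

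Let $M$ be as in Claim 9. Assign to an edge of $M$ of length $r\ge1$ the least $j$ with $\Delta_j\ge r$. Both endpoints are in $S_j$, so the edge is a candidate of cost at most $(1+\epsilon)^2r+1$.

Fix a round, and let $L$ be the total length of those edges of $M$ that are violated. Since $H\subseteq E$, the potential drops by at most $\alpha(r+1)$ along any edge of $M$ of length $r$. By duality, the cost of the flow in this round is
$$\sum_{(u,v)\in M}\bigl(\phi(u)-\phi(v)\bigr)\le(1+\epsilon)^2(1+4\epsilon)\mathrm{OPT}+2\alpha n+2\alpha L.$$
If $L\le\epsilon\,\mathrm{OPT}/\alpha$, this is $(1+O(\epsilon))\mathrm{OPT}$.

Suppose instead that $L>\epsilon\,\mathrm{OPT}/\alpha$. By Claim 10 and (1), the violated edges of $M$ that step 3 misses have total length at most $n^{-\beta}\sum_j|S_j|\Delta_j=o(\mathrm{OPT})$. So edges of $M$ of total length at least $\epsilon\,\mathrm{OPT}/(2\alpha)$ enter $E$, and they are never violated again. As $M$ has length at most $3\,\mathrm{OPT}$, this happens in at most $6\alpha/\epsilon$ rounds. Some round therefore finds a flow of cost $(1+O(\epsilon))\mathrm{OPT}$.

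**Analysis.** There are constantly many rounds. Each solves a flow problem with $\tilde O(n^{2-\beta})$ arcs and spends expected time $\tilde O(n^{2-\beta})$ on listing. We obtain

**Theorem 11.** If PARTNERS has saving $\gamma$, then MATCH has saving $\gamma/11$. ■

## 5 Finding Orthogonal Partners

Suppose that MST or MATCH has saving $\gamma$, and put $\delta=\gamma/5$. Let $A,B$ be an instance of PARTNERS($c$).

**Notation.** Apply Lemma 1 with Bob holding $a\in A$ and Alice holding $b\in B$. Choose the constant $T$ so that Merlin has at most $n^\delta$ messages. Repeat the verification four times. Let $R$ be the set of random strings, and let $q=O(1)$ be the number of possible messages of Bob. Put $\theta=q^{-1/2}$. Let $V$ be the set of pairs $(b,\mu)$, where $\mu$ is a message of Merlin. Thus $n\le|V|\le n^{1+\delta}$.

As in [19], we turn the protocol into vectors, with one coordinate for each pair consisting of a random string and a message of Bob. For $a\in A$, the vector $x_a$ has the entry $|R|^{-1/2}$ where Bob sends that message. For $v\in V$, the vector $y_v$ has the entry $(q|R|)^{-1/2}$ where Alice accepts it. All other entries are 0, except for one additional nonnegative coordinate that makes $y_v$ a unit vector. The dimension is polylogarithmic in $n$, and $\langle x_a,y_v\rangle$ is $\theta$ times the acceptance probability.

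Call $(a,v)$ *tight* if this inner product is $\theta$, and *revealing* if it exceeds $\theta/16$. A revealing pair gives a partner of $a$. If $a$ has a partner, let $\pi(a)\in V$ consist of its first partner and the first message that makes the pair tight.

**Lemma 12.** There is a procedure SERVE that takes a left list of $m\le n$ elements of $A$ and a right list of $m$ elements of $V$, and runs in time $\tilde O(m^{2-\gamma})$. If the lists contain $4m/5$ tight pairs in disjoint positions, then with probability at least $2/3$ it *serves* at least $3m/5$ left positions. That is, for each of them it names a right position with which it forms a revealing pair.

**Proof.** Choose unit vectors $z_1,\dots,z_m$ in dimension $O(\log n)$ with pairwise inner products at most $1/4$. Random sign vectors do this with high probability. Represent $a$ in left position $i$ by the point $(x_a,4z_i)$, and represent a right element $v$ by $(y_v,0)$.

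Two right points are at distance at most $\sqrt2$. Two left points are at distance at least $\sqrt{24}$. A left and a right point with $\langle x_a,y_v\rangle=s$ are at distance
$$\sqrt{18-2s}=\sqrt{18}-g(s)\in[4,\sqrt{18}].$$
The function $g$ defined here is convex and increasing, with $g(0)=0$. Hence $g(\theta/16)\le g(\theta)/16$. Also $g(\theta)\ge\theta/\sqrt{18}$. Take $\epsilon=\theta/150$.

*Using a tree.* Let $w$ be the length of an MST of the right points, and let $d_i$ be the distance from left point $i$ to the nearest right point. Then $\mathrm{OPT}\le w+\sum_i d_i\le 6m$.

Root the approximate tree at a right point. The parent edges of the right points have total length at least $w$. Indeed, replacing every left parent by the root shortens these edges and produces a spanning tree of the right points. Let $p_i$ be the length of the parent edge of left point $i$. Then $p_i\ge d_i$ and
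$$\sum_i(p_i-d_i)\le 6\epsilon m=\theta m/25.$$
If $i$ belongs to a tight pair but does not form a revealing pair with its parent, then $p_i-d_i\ge\frac{15}{16}g(\theta)\ge\theta/5$. So there are at most $m/5$ such $i$, and the parent edges serve at least $3m/5$ positions.

*Using a matching.* An optimal matching has $\sum g\ge\frac45mg(\theta)$. The approximate matching loses at most $\epsilon\sqrt{18}\,m\le0.12\,mg(\theta)$. Its pairs that are not revealing contribute at most $mg(\theta)/16$ in total, and each revealing pair contributes at most $g(\theta)$. So it has at least $(0.8-0.12-0.0625)m>3m/5$ revealing pairs. ■

**The algorithm.** Put $k=\lfloor n^{1-2\delta}/8\rfloor$. The algorithm is given in Figure 1. All draws are uniform and independent, and SERVE is called with $m=5k$.

```
U ← A;
Repeat O(log n) times (a phase), stopping if |U| < n^(1−δ):
    Draw ⌈n^(1−δ)⌉ elements of U and compare each with all of B;
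    If fewer than 4k−1 draws have a partner, go to the next phase;
    F ← the pairs (a, π(a)) for the first 4k−1 draws that do;
    Repeat ⌈|U||V|/(k+1)²⌉ times (a trial):
        Left  ← the first members of F, and k+1 fresh draws from U;
        Right ← the second members of F, and k+1 fresh draws from V;
        Shuffle each list at random;
        Call SERVE and record the partners it reveals;
    Delete from U the elements with a recorded partner.
```

Figure 1: Finding partners. The pairs in $F$ are the decoys.

**Correctness.** Let $C$ be the set of elements of $U$ that have a partner.

**Claim 13.** If $|C|\ge n^{1-\delta}$ at the start of a phase, then the expected number of elements deleted in the phase is at least $|C|/24$.

**Proof.** The expected number of draws that fall in $C$ is at least $8k$, so $F$ is formed with probability at least $1/2$. Condition on this. The decoys are then independent pairs $(a,\pi(a))$ with $a$ uniform in $C$.

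Consider a trial, and fix one fresh left draw and one fresh right draw. For $a\in C$, let $s(a,F)$ be the probability that the left draw is served, given $F$ and given that the two draws are $a$ and $\pi(a)$.

If $a$ is uniform in $C$, this pair has the distribution of one more decoy. The lists then consist of $4k$ independent, identically distributed tight pairs, together with $k$ further draws on each side. With probability at least $2/3$, SERVE serves $3k$ left positions, and at least $2k$ of them belong to the $4k$ pairs. Because the lists are shuffled, each of the $4k$ pairs is served with the same probability. Hence
$$\mathrm E_{a,F}\,s(a,F)\ge 1/3.$$

Now fix $F$ and $a$. For each of the $(k+1)^2$ choices of two fresh draws, consider the event that they equal $a$ and $\pi(a)$, that the left one is served, and that no other fresh draw equals $a$ or $\pi(a)$. These events are disjoint. Each has probability at least
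$$\frac{s(a,F)-k/|U|-k/|V|}{|U||V|}.$$
For large $n$ we have $k/|U|+k/|V|\le1/6$. Put $s'=\max(0,s(a,F)-1/6)$. A trial thus finds a partner of $a$ with probability at least $s'(k+1)^2/(|U||V|)$.

Given $F$, the trials are independent. So $a$ is deleted with probability at least $1-e^{-s'}\ge s'/2$. The average of $s'/2$ over $a$ and $F$ is at least $1/12$. ■

Let $X=|C|$ if $|C|\ge n^{1-\delta}$, and $X=0$ otherwise. By Claim 13, each phase multiplies $\mathrm E[X]$ by at most $23/24$. After $O(\log n)$ phases, $X=0$ with high probability.

**Analysis.** Finding the decoys takes time $\tilde O(n^{2-\delta})$ per phase. The trials take time
$$\tilde O\bigl(n^{2+\delta}k^{-2}\cdot k^{2-\gamma}\bigr)=\tilde O\bigl(n^{2+\delta-\gamma(1-2\delta)}\bigr)\le\tilde O(n^{2-2\delta}).$$
The constant $\epsilon$ depends on $c$, but $\delta$ does not. This proves

**Theorem 14.** If MST or MATCH has saving $\gamma$, then PARTNERS has saving $\gamma/5$. ■

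## 6 The equivalence and its consequences

Lemma 6 and Theorems 8, 11 and 14 together give our main result.

**Theorem 15.** If any one of MST, MATCH, CLUSTER and PARTNERS has saving $\gamma>0$, then all four have saving $\Omega(\gamma)$. ■

**Theorem 16.** Assume the Hitting Set Conjecture for randomized algorithms. For every $\gamma>0$ there is $\epsilon>0$ such that no randomized algorithm finds a $(1+\epsilon)$-approximate Euclidean MST in time $O(n^{2-\gamma})$, even in dimension $O(\epsilon^{-2}\log n)$. The same holds for minimum cost bipartite matching.

**Proof.** Suppose that for some $\gamma$ such algorithms exist for all $\epsilon$. By the Johnson-Lindenstrauss lemma they extend to every dimension. Theorem 14 then gives PARTNERS a saving $\delta>0$.

Run that algorithm on $A,B$. If more than $n^{1-\delta}$ vectors of $A$ receive no partner, then one of them has none. Otherwise, compare each of them with all of $B$. This decides the Hitting Set problem in time $\tilde O(n^{2-\delta})$ for every $c$. ■

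The lower bound also follows from average case hardness of planted orthogonal vectors. Let $\mathcal D$ be a distribution on orthogonal pairs in $\{0,1\}^{c\log n}$ that can be sampled in polylogarithmic time. Assume that independent samples from its two marginals are orthogonal with probability $o(n^{-2})$. A *planted instance* consists of one pair from $\mathcal D$ and $n-1$ independent samples from each marginal, in random order.

**Lemma 17.** If MST or MATCH has saving $\gamma$, then for every $c$ and every such $\mathcal D$ the planted pair can be found in time $\tilde O(n^{2-\gamma/5})$ with probability $1-o(1)$.

**Proof.** Add $n$ further pairs from $\mathcal D$, shuffle, and apply Theorem 14. The $n+1$ planted pairs are exchangeable, and only $o(n)$ of their left vectors receive no partner. With probability $1-o(1)$ there are no other orthogonal pairs. So the original pair is reported with probability $1-o(1)$. ■

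If no exceptions are allowed, PARTNERS solves the orthogonal vectors problem, and so has no positive saving under SETH. By Theorem 15, approximate spanning trees and matchings are hard under SETH exactly if this remains true when $n^{1-\gamma}$ exceptions are allowed. We leave that question open.
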